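\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lead}{\widehat{\theta}}
\newcommand\name[1]{\textup{\texttt{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Convergence Rates for Information-Directed Selection\\ in Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive experiment with error probability $\delta$ is asymptotically optimal if its expected length is $L/\Gamma^*+o(L)$, where $L=\log(1/\delta)$ and $\Gamma^*$ is the value of a maximin allocation problem. Qin and You proved this property for top-two Thompson sampling with information-directed selection in Gaussian best-arm identification with distinct means. We determine the worst-case order of the remainder for their algorithm. In every Gaussian linear bandit, and for every query whose alternative set is a finite union of convex sets, the remainder is $O(L/\log L)$. The optimal allocation may be non-unique or have zero entries, the parameter space may be unbounded, and no exploration is forced. The exponent of $\log L$ is sharp: on a two-armed instance with a unique and positive optimal allocation, the remainder is $L/(\log L)^{1+o(1)}$. Finally, we give a variant that discounts past effort and explores at a vanishing rate. Its remainder is $O(\sqrt L\log L)$ on the same class of problems.
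\end{abstract}

\section{Introduction}

Many experiments are run to answer one question: which design is best, which designs meet a standard, or whether a system satisfies a set of constraints. The decision-maker (DM) takes noisy measurements sequentially and is judged by the final answer and the number of measurements. These are \textit{pure-exploration problems}, and best-arm identification (BAI) is the best known among them. The difficulty of an instance is described by a maximin value $\Gamma^*$. A policy that errs with probability at most $\delta$ needs $(1-o(1))L/\Gamma^*$ samples on average \citep{GK16}, where throughout
\[
L\triangleq\log(1/\delta).
\]

Top-two Thompson sampling (\name{TTTS}; \citealp{Russo20}) proposes a leader and a challenger by drawing from the posterior. When a coin of fixed bias chooses between them, the best one can obtain is optimality subject to that bias \citep{QKR17,Shang20,Jourdan22}. Information-directed selection (\name{IDS}; \citealp{You23,QY}) removes the restriction. The main theorem of \citet[Theorem~5]{QY} shows that, in Gaussian BAI with distinct means, the allocation of \name{TTTS-IDS} converges to the optimal one strongly enough to give an expected sample size of $L/\Gamma^*+o(L)$. Their paper defines the algorithm for general queries as well, and treats related rules for thresholding and $\varepsilon$-BAI.

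\subsection{Motivations}

\paragraph{The size of the remainder.}
A first-order limit does not say how quickly an algorithm becomes efficient. \citet[Section~5.1]{QY} observe numerically, on a best-$2$ instance, that the value of the allocation converges at rate $t^{-1/2}$. They do not prove a rate. Non-asymptotic bounds for top-two rules with a fixed bias are given by \citet{JD23} and \citet{ND26}, and \citet{BJA24} analyze an optimal top-two rule with forced exploration. These works concern BAI. For general queries, the optimistic game-based methods of \citet{DKM19} and \citet{DMSV20} have remainders of order $\sqrt L$, up to logarithms, on bounded parameter sets. It is natural to ask whether \name{TTTS-IDS} matches them.

\paragraph{Structured problems.}
The sufficient condition for optimality in \citet[Theorem~3]{QY} requires a unique and strictly positive optimal allocation. \citet{LQY25} show that both properties fail in small linear bandits, and they develop a different method, Frank--Wolfe self-play. \citet{LJJ24} attain the optimal posterior exponent in linear BAI by combining posterior sampling with exponential weights, restarts and forced exploration on a bounded parameter set. We seek a quantitative guarantee for \name{TTTS-IDS} itself that covers such problems.

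\subsection{Contributions and Organization}

\begin{enumerate}
\item \textit{We prove a convergence rate for \name{TTTS-IDS} on general queries in linear bandits.} Theorem~\ref{thm:main} replaces the remainder $o(L)$ by $O(L/\log L)$. It also gives the rate $O(1/\log t)$ for the value of the allocation and for the posterior exponent. The only condition on the query is the one used to define the algorithm.

\item \textit{We show that the remainder is sharp up to a factor $(\log L)^{o(1)}$.} Theorem~\ref{thm:lower} gives a two-armed instance on which the remainder is $L/(\log L)^{1+o(1)}$. On this instance the mode of convergence that Qin and You establish for BAI fails, although the optimal allocation is unique and positive.

\item \textit{We obtain a square-root remainder within the same design.} Theorem~\ref{thm:fast} shows that a discounted version of the algorithm has remainder $O(\sqrt L\log L)$, with no optimism and no bound on the parameter. Under the standard stopping rule, no allocation rule does better than order $\sqrt L$ on all instances.
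\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:example} presents the two-armed instance. Section~\ref{sec:general} gives the general model and the main theorem, and Section~\ref{sec:ext} treats the discounted rule. All three theorems are proved in the appendices.

\section{An Illustrative Example: A Feasibility Query with Two Arms}\label{sec:example}

\subsection{Problem Formulation}

Arm $i\in\{1,2\}$ produces independent $N(\theta_i,1)$ rewards. The DM must decide whether $\theta$ lies inside or outside the cone
\[
\mathcal K\triangleq\{\vartheta\in\R^2:\ \vartheta_2\le0,\ \vartheta_1+\vartheta_2\le0\}.
\]
This is one of the feasibility queries in \citet[Appendix~A.3]{QY}. We take $\theta=(3,1)$. An allocation $p$ gathers evidence at rate
\[
\Gamma(p)=\min_{\vartheta\in\mathcal K}\tfrac12\bigl[p_1(3-\vartheta_1)^2+p_2(1-\vartheta_2)^2\bigr].
\]
The point $(1,-1)$ has cost $2$ under every $p$, and it is the minimizer when $p_1=p_2$. When $p_1\ne p_2$, a small move along the line $\vartheta_1+\vartheta_2=0$ lowers the cost. Hence $\Gamma^*=2$, and the unique optimal allocation is $p^*=(1/2,1/2)$.

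Let $N_{t,i}$ be the number of samples of arm $i$ before time $t$, and let $p_t=N_t/t$. In each round, \name{TTTS-IDS} draws $\lead$ from the posterior. If $\lead\notin\mathcal K$, it finds the point $\vartheta\in\mathcal K$ minimizing $\sum_iN_{t,i}(\lead_i-\vartheta_i)^2$, and it samples arm $i$ with probability proportional to the $i$th term. The full algorithm and its stopping time $\tau_\delta$ are specified in Section~\ref{sec:general}.

\subsection{Slow Convergence of Information-Directed Selection}

\begin{theorem}[A lower bound on the remainder]\label{thm:lower}
On this instance there is a constant $C$ such that, for all sufficiently small $\delta$, \name{TTTS-IDS} satisfies
\[
\E[\tau_\delta]\ \ge\ \frac{L}{\Gamma^*}+\frac{L}{\log L}\,e^{-C\sqrt{\log\log L}} .
\]
Moreover, $\Prob(N_{t,1}=1)\ge(\log t)^{-1-o(1)}$ as $t\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Arm~2 alone can settle the query, although four times more slowly than $p^*$. After one unlucky reward from arm~1, that arm looks useless, and its sampling probability is a small multiple of $1/t$. The time needed to return to it is then exponential in the reciprocal of that multiple.

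\begin{remark}[Failure of $\mathcal L$-convergence]
Qin and You say that $p_t\to p^*$ in $\mathcal L$ if $p_t$ stays in each neighborhood of $p^*$ after an integrable random time. By Theorem~\ref{thm:lower}, for a small neighborhood this time has no finite moment of positive order. Their Theorem~5 therefore does not extend to general queries in its stated form.
\end{remark}

\section{General Pure-Exploration Problems}\label{sec:general}

There are $K$ arms with known features $a_1,\dots,a_K$ that span $\R^d$. Arm $i$ produces independent $N(a_i^\top\theta,1)$ rewards. Unstructured Gaussian arms with known variances $\sigma_i^2$ correspond to $a_i=e_i/\sigma_i$, after dividing the rewards by $\sigma_i$. A \textit{query} is a family of at least two disjoint nonempty open sets $\Theta_\I\subset\R^d$, indexed by the possible answers. The unknown $\theta$ belongs to $\Theta\triangleq\bigcup_\I\Theta_\I$, and $\I(\theta)$ denotes its answer.

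\subsection{Preliminary}

\paragraph{The pitfalls.}
Write $\Alt(\I)\triangleq\Theta\setminus\Theta_\I$. We use the assumption of \citet{WTP21} and \citet{QY}, with an explicit convention about boundaries.

\begin{assumption}\label{ass:convex}
For each answer $\I$ there are finitely many closed convex sets $\Alt_x$, $x\in\mathcal X(\I)$, with nonempty interiors. Their union is the closure of $\Alt(\I)$ and differs from $\Alt(\I)$ by a Lebesgue-null set.
\end{assumption}

The indices $x$ are called \textit{pitfalls}. The assumption holds whenever the answer is determined by the signs of finitely many affine functions. This covers BAI, best-$k$ identification, ranking, thresholding and polytope feasibility, with or without linear structure.

\paragraph{The optimal allocation problem.}
For $n\in[0,\infty)^K$, let $V(n)\triangleq\sum_in_ia_ia_i^\top$ and $\|v\|_n^2\triangleq v^\top V(n)v$. With $\mathcal S_K$ the probability simplex, define
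\[
\Gamma(n)\triangleq\inf_{\vartheta\in\Alt(\I(\theta))}\tfrac12\|\theta-\vartheta\|_n^2,
\qquad
\Gamma^*\triangleq\max_{p\in\mathcal S_K}\Gamma(p).
\]
As an infimum of nonnegative linear functions, $\Gamma$ is nondecreasing, homogeneous, superadditive and upper semicontinuous. It is positive at strictly positive $n$, because $\Theta_{\I(\theta)}$ is open. A maximizer in $\mathcal S_K$ is called \textit{optimal}.

\paragraph{The posterior.}
Every arm is sampled once at times $0,\dots,K-1$. For $t\ge K$, let $\mathcal H_t$ be the history, $\overline Y_{t,i}$ the sample mean of arm $i$, and $\theta_t$ the least-squares estimate. We abbreviate $\|\cdot\|_{N_t}$ to $\|\cdot\|_t$. Under the flat prior on $\Theta$, the posterior $\Pi_t$ is the law $\nu_t\triangleq N(\theta_t,V(N_t)^{-1})$ conditioned on $\Theta$. Since least squares is an orthogonal projection,
\begin{equation}\label{eq:ls}
\|\theta_t-\theta\|_t^2\le\sum_iN_{t,i}(\overline Y_{t,i}-a_i^\top\theta)^2 .
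\end{equation}

\paragraph{The stopping and decision rules.}
The DM stops at the first time $\tau_\delta\ge K$ at which some answer $\I$ satisfies
\begin{equation}\label{eq:stop}
\inf_{\vartheta\in\Alt(\I)}\tfrac12\|\theta_t-\vartheta\|_t^2>\beta(t,\delta)\triangleq3\sum_i\log(1+\log N_{t,i})+K\,\mathcal C_{\exp}(L/K),
\end{equation}
and reports that answer. Here $\mathcal C_{\exp}$ is the function in \citet[Theorem~7]{KK21}, which satisfies $y\le\mathcal C_{\exp}(y)\le y+O(\log(2+y))$. Their theorem states that, under any allocation rule, with probability at least $1-\delta$ the right side of~\eqref{eq:ls} never exceeds $2\beta(t,\delta)$. A wrong answer $\I$ has $\theta\in\Alt(\I)$, so the error probability is at most $\delta$. Beyond this, we use only that
\begin{equation}\label{eq:beta}
L\le\beta(t,\delta)\le L+O(\log(t+L))\qquad\text{for }L\ge2 .
\end{equation}

\subsection{The Algorithm}

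Take positive weights $n$, a point $\lead\in\Theta$ and a pitfall $x\in\mathcal X(\I(\lead))$. Let $\vartheta$ be the $\|\cdot\|_n$-projection of $\lead$ onto $\Alt_x$. The \textit{residual} $v=\lead-\vartheta$ is nonzero, and the \name{IDS} probabilities are
\begin{equation}\label{eq:ids}
h^x_i(n;\lead)\triangleq\frac{n_i(a_i^\top v)^2}{\|v\|_n^2},\qquad i\in[K].
\end{equation}

\begin{algorithm}[htbp]
\caption{\name{TTTS-IDS} in round $t\ge K$ \citep{QY}}\label{alg:ttts}
\begin{algorithmic}[1]
\State Draw a leader $\lead_t\sim\Pi_t$.
\State Draw $\widetilde\theta\sim\Pi_t$ until $\I(\widetilde\theta)\ne\I(\lead_t)$, and choose $x_t\in\mathcal X(\I(\lead_t))$ with $\widetilde\theta\in\Alt_{x_t}$.
\State Sample an arm $I_t\sim h^{x_t}(N_t;\lead_t)$.
\end{algorithmic}
\end{algorithm}

Ties in line~2 may be broken by any rule that sees the leader only through its answer. In BAI, choosing the best arm of $\widetilde\theta$ gives the usual \name{TTTS-IDS}. The variant \name{TS-PPS-IDS} draws $x_t$ with probability proportional to $\Pi_t(\Alt_x)$.

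\subsection{The Rate of Convergence}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:convex} hold, fix any $\theta\in\Theta$, and run \name{TTTS-IDS} or \name{TS-PPS-IDS}. There is a random variable $A$ with $\E[A]<\infty$ such that, almost surely, for all $t\ge A$,
\[
\frac1{\Gamma(p_t)}\le\frac1{\Gamma^*}+\frac{A}{\log t}
\qquad\text{and}\qquad
-\frac1t\log\Pi_t\bigl(\Alt(\I(\theta))\bigr)\ge\Gamma^*-\frac{A}{\log t},
\]
and, for all $\delta$ with $L\ge2$,
\[
\tau_\delta\le\frac{L}{\Gamma^*}+A\,\frac{L}{\log L}.
\]
In particular, $\E[\tau_\delta]\le L/\Gamma^*+O(L/\log L)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The leading term matches the lower bound of \citet{GK16}, whose change-of-measure argument applies to any query in this model. By upper semicontinuity, every limit point of $p_t$ is optimal. The fixed-confidence, posterior and static-allocation optimality statements of Qin and You are thus special cases. On the instance of Section~\ref{sec:example}, Theorems~\ref{thm:lower} and~\ref{thm:main} together give
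\[
\E[\tau_\delta]-L/\Gamma^*=L/(\log L)^{1+o(1)}.
\]

\begin{remark}[Outline of the proof]
Suppose for a moment that the leader equals $\theta$ and that the closest pitfall is always detected. For any $q\in\mathcal S_K$, formula~\eqref{eq:ids} gives $\sum_iq_ih_i/N_{t,i}\ge\Gamma(q)/\Gamma(N_t)$. Ignoring sampling noise, summation yields
\[
\sum_{u=s}^{t-1}\frac{\Gamma(q)}{\Gamma(N_u)}\lesssim\sum_iq_i\log\frac{N_{t,i}}{N_{s,i}}.
\]
We prove noisy versions of this inequality for three choices of $q$. A uniform $q$ shows that evidence starts to accumulate by an integrable time. The choice $q=p_s$ shows that $\Gamma(p_t)$ is almost nondecreasing, and it needs no accuracy on rarely sampled arms. An optimal $q$ gives the rate.
\end{remark}

\begin{remark}[Sources of the techniques]
Logarithmic potentials are classical for deterministic multiplicative algorithms \citep{Cover84,GargK07}, and monotonicity of such algorithms is known in optimal design \citep{Yu10}. Integrating the reciprocal of a posterior probability comes from the regret analysis of Thompson sampling \citep{AG17}. Controlling a whole path by one light-tailed variable follows \citet{QKR17} and \citet{QY}.
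\end{remark}

\section{Extension: Discounting Past Effort}\label{sec:ext}

In~\eqref{eq:ids}, an arm is weighted by all the effort it has ever received. Algorithm~\ref{alg:disc} replaces the counts in the detection and selection steps by a memory $n_t$ of roughly the last $\sqrt t$ rounds. It also mixes in uniform exploration, and it turns probabilities into samples by the tracking rule of \citet{GK16}.

\begin{algorithm}[htbp]
\caption{Discounted \name{TTTS-IDS} in round $t\ge K$, with $\eta_t=t^{-1/2}$ and $n_K=\Sigma_K=\one$}\label{alg:disc}
\begin{algorithmic}[1]
\State Draw a leader $\lead_t\sim\Pi_t$.
\State Draw $\widetilde\theta\sim N(\lead_t,V(n_t)^{-1})$ until $\widetilde\theta\in\Alt(\I(\lead_t))$, and choose $x_t\in\mathcal X(\I(\lead_t))$ with $\widetilde\theta\in\Alt_{x_t}$.
\State Set $g_t=(1-\eta_t)\,h^{x_t}(n_t;\lead_t)+\eta_t\one/K$.
\State Update $n_{t+1}=(n_t+g_t)/(1+\eta_t)$ and $\Sigma_{t+1}=\Sigma_t+g_t$.
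\State Sample an arm $I_t$ that maximizes $\Sigma_{t+1,i}-N_{t,i}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass:convex} hold, fix any $\theta\in\Theta$, and run Algorithm~\ref{alg:disc}. There is a constant $C$ such that, for all $t\ge K$ and $L\ge2$,
\[
\Prob\Bigl(\Gamma(p_t)<\Gamma^*-\frac{C\log t}{\sqrt t}\Bigr)\le\frac{C}{t^{3}}
\qquad\text{and}\qquad
\E[\tau_\delta]\le\frac L{\Gamma^*}+C\sqrt L\log L .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fast}. The first bound implies that $p_t$ converges in $\mathcal L$ to the set of optimal allocations. The update of $n_t$ is a form of the Soft-Bayes rule of \citet{OLL17}, whose regret argument we adapt. Running an online learner on the allocation problem goes back to \citet{Menard19} and \citet{DKM19}. Here the normalization in~\eqref{eq:ids} makes the step size independent of the scale of the instance.

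\begin{remark}[The order $\sqrt L$ is unavoidable under~\eqref{eq:stop}]
Take one arm with mean $\theta=0$, and ask whether $|\theta|<1$. There is no allocation to choose, and $\Gamma^*=1/2$. A correct stop at $\tau=\tau_\delta$ requires $\sqrt\tau\ge\sqrt{2L}+\sqrt\tau\,|\theta_\tau|$. Since $\tau/L\to2$ almost surely, Anscombe's theorem shows that $\sqrt\tau\,\theta_\tau$ is asymptotically standard normal. Squaring and applying Fatou's lemma gives $\E[\tau_\delta]\ge2L+c\sqrt L$ for some $c>0$ and all small $\delta$.
\end{remark}

\section{Conclusion}

For general queries in Gaussian linear bandits, \name{TTTS-IDS} exceeds the optimal sample size by a relative amount $O(1/\log\log(1/\delta))$, and two arms suffice to nearly attain this order. Discounting, together with a vanishing amount of uniform exploration, reduces the remainder to order $\sqrt L$ up to a logarithm.

Several questions remain. Our constants depend on the instance, and one of them comes from a compactness argument. Theorems~\ref{thm:lower} and~\ref{thm:main} differ by a factor $e^{O(\sqrt{\log\log L})}$. We have not treated non-Gaussian rewards, and we do not know whether Algorithm~\ref{alg:disc} has a counterpart without forced exploration.

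\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2017)]{AG17}
S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5), 2017.

\bibitem[Bandyopadhyay et~al.(2024)]{BJA24}
A.~Bandyopadhyay, S.~Juneja, and S.~Agrawal. Optimal top-two method for best arm identification and fluid analysis. In \emph{NeurIPS}, 2024.

\bibitem[Ben-Tal and Teboulle(1990)]{BT90}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170, 1990.

\bibitem[Cover(1984)]{Cover84}
T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Transactions on Information Theory}, 30(2):369--373, 1984.

\bibitem[Degenne et~al.(2019)]{DKM19}
R.~Degenne, W.~M. Koolen, and P.~M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

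\bibitem[Degenne et~al.(2020)]{DMSV20}
R.~Degenne, P.~M\'enard, X.~Shang, and M.~Valko. Gamification of pure exploration for linear bandits. In \emph{ICML}, 2020.

\bibitem[Garg and K\"onemann(2007)]{GargK07}
N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM Journal on Computing}, 37(2):630--652, 2007.

\bibitem[Garivier and Kaufmann(2016)]{GK16}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem[Jourdan and Degenne(2023)]{JD23}
M.~Jourdan and R.~Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. In \emph{NeurIPS}, 2023.

\bibitem[Jourdan et~al.(2022)]{Jourdan22}
M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide, and E.~Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022.

\bibitem[Kaufmann and Koolen(2021)]{KK21}
E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021.

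\bibitem[Li et~al.(2024)]{LJJ24}
Z.~Li, K.~Jamieson, and L.~Jain. Optimal exploration is no harder than Thompson sampling. In \emph{AISTATS}, 2024. arXiv:2310.06069.

\bibitem[Liu et~al.(2025)]{LQY25}
X.~Liu, C.~Qin, and W.~You. Pure exploration via Frank--Wolfe self-play. arXiv:2509.19901, 2025.

\bibitem[M\'enard(2019)]{Menard19}
P.~M\'enard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165, 2019.

\bibitem[Nguyen and Dam(2026)]{ND26}
N.~Nguyen and T.~Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

\bibitem[Orseau et~al.(2017)]{OLL17}
L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.

\bibitem[Qin et~al.(2017)]{QKR17}
C.~Qin, D.~Klabjan, and D.~Russo. Improving the expected improvement algorithm. In \emph{NeurIPS}, 2017.

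\bibitem[Qin and You(2023)]{QY}
C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023. Numbering refers to the revised version.

\bibitem[Russo(2020)]{Russo20}
D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68(6):1625--1647, 2020.

\bibitem[Shang et~al.(2020)]{Shang20}
X.~Shang, R.~de~Heide, P.~M\'enard, E.~Kaufmann, and M.~Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In \emph{AISTATS}, 2020.

\bibitem[Wang et~al.(2021)]{WTP21}
P.-A. Wang, R.-C. Tzeng, and A.~Proutiere. Fast pure exploration via Frank--Wolfe. In \emph{NeurIPS}, 2021.

\bibitem[You et~al.(2023)]{You23}
W.~You, C.~Qin, Z.~Wang, and S.~Yang. Information-directed selection for top-two algorithms. In \emph{COLT}, 2023.

\bibitem[Yu(2010)]{Yu10}
Y.~Yu. Monotonic convergence of a general algorithm for computing optimal designs. \emph{Annals of Statistics}, 38(3):1593--1606, 2010.

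\end{thebibliography}

\appendix
\part*{Appendix}

\section{Preliminary}\label{app:prelim}

\subsection{Notation}

Fix $\theta\in\Theta$. Let $\I^*=\I(\theta)$ and $\mathcal X=\mathcal X(\I^*)$, and let $\cA=\bigcup_{x\in\mathcal X}\Alt_x$ be the closure of $\Alt(\I^*)$. Allocation rules are run forever, regardless of stopping. We write $\dist_n$ and $\dist_t$ for distances in the norms $\|\cdot\|_n$ and $\|\cdot\|_t$, and set
\[
G_t\triangleq\Gamma(N_t)=\tfrac12\dist_t(\theta,\cA)^2,
\qquad
\gamma_t\triangleq G_t/t=\Gamma(p_t),
\qquad
\rho_{t,i}\triangleq\frac{\Prob(I_t=i\mid\mathcal H_t)}{N_{t,i}}.
\]
The sequence $G_t$ is positive and nondecreasing, and $\gamma_t\le\Gamma^*$. Inequalities between vectors are componentwise. The letters $c$ and $C$ denote positive deterministic constants that depend only on the instance and may change from line to line. Numbered constants are fixed.

Both algorithms are invariant under linear changes of coordinates, so we assume that $V(\one)$ is the identity. With $|\cdot|$ the Euclidean norm, we then have $|a_i|\le1$ and
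\[
(\min_in_i)\,|v|^2\le\|v\|_n^2\le(\max_in_i)\,|v|^2 .
\]
The next lemma takes the place of uniqueness and positivity of the optimal allocation.

\begin{lemma}\label{lem:face}
There is $\alpha\in(0,1/4]$ such that every $p\in\mathcal S_K$ with $\Gamma(p)\ge(1-3\alpha)\Gamma^*$ satisfies $p\ge\alpha q$ for some optimal $q$.
\end{lemma}

\begin{proof}
Otherwise, for each $k\ge4$ there is $p^k$ with $\Gamma(p^k)\ge(1-3/k)\Gamma^*$ that dominates $q/k$ for no optimal $q$. A subsequence converges to some $q$, which is optimal by upper semicontinuity. Along this subsequence $p^k\ge q/2$ eventually, a contradiction.
\end{proof}

Fix this $\alpha$. Then fix $r\in(0,1]$ so small that
\begin{equation}\label{eq:r}
\{\vartheta:|\vartheta-\theta|\le2r\}\subset\Theta_{\I^*}
\qquad\text{and}\qquad
\sqrt{2\Gamma^*}-2r\ge\sqrt{(1-\alpha/2)\,2\Gamma^*}.
\end{equation}
Let $\mathbb B\triangleq\{\vartheta:|\vartheta-\theta|\le r\}$.

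\subsection{Gaussian Estimates}

\begin{lemma}\label{lem:gauss}
There is a constant $C_0$ with the following property. Let $t\ge1$, $\one/K\le n\le t\one$ and $\omega\ge1+\log t$. Let $z$ satisfy $\|z-\theta\|_n^2\le\omega$, and put $\nu=N(z,V(n)^{-1})$.
\begin{enumerate}
\item[(a)] We have $\nu\bigl(\|\vartheta-\theta\|_n^2>C_0\omega\mid\Theta\bigr)\le e^{-\omega}/2$.
\item[(b)] The sum of $\nu(\Alt_x)/\nu(\cA)$ over those $x\in\mathcal X$ with $\dist_n(z,\Alt_x)^2>\dist_n(z,\cA)^2+C_0\omega$ is at most $e^{-\omega}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ellipsoid $\{\|\vartheta-\theta\|_n\le r/\sqrt K\}$ lies in $\Theta$ and has $\nu$-measure at least $c\,e^{-(\sqrt\omega+1)^2/2}$. The claim follows from the triangle inequality and the chi-square bound $\nu(\|\vartheta-z\|_n^2>y)\le2^{d/2}e^{-y/4}$.

(b) Let $D=\dist_n(z,\cA)$ be attained at $\vartheta^*\in\Alt_{x_0}$. Each pitfall contains a fixed Euclidean ball. For $y$ in the ball of $\Alt_{x_0}$, the point $\vartheta=(1-1/t)\vartheta^*+y/t$ lies in $\Alt_{x_0}$, and convexity gives
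\[
\|\vartheta-z\|_n^2\le D^2+\|y-z\|_n^2/t\le D^2+C\omega .
\]
These points fill a volume of at least $ct^{-d}$, and $\det V(n)\ge K^{-d}$. Hence $\nu(\cA)\ge e^{-D^2/2-C\omega}$. On the other hand, a separating half-space gives
\begin{equation}\label{eq:half}
\nu(\Alt_x)\le\exp\bigl(-\tfrac12\dist_n(z,\Alt_x)^2\bigr).
\end{equation}
Since $\mathcal X$ is finite, the claim holds for large $C_0$.
\end{proof}

\subsection{Maximal Inequalities}

We generate the rewards in advance, as one independent sequence per arm. Let $z_i(k)$ be $\sqrt k$ times the absolute error of the mean of the first $k$ rewards of arm $i$. The next two lemmas hold for any allocation rule.

\begin{lemma}\label{lem:Q}
There is a random variable $Q\ge1$ such that $\Pi_t(\mathbb B)\ge\nu_t(\mathbb B)\ge1/Q$ for all $t\ge K$, and $\E[Q(1+\log Q)^j]<\infty$ for every $j\ge0$.
\end{lemma}

\begin{proof}
For positive weights $n$, the weighted least-squares solution $V(n)^{-1}\sum_in_iy_ia_i$ of the system $a_i^\top v=y_i$, $i\in[K]$, is a convex combination of the solutions of its nonsingular $d\times d$ subsystems \citep{BT90}. Its norm is therefore at most $\chi\max_i|y_i|$, where $\chi$ does not depend on $n$. Put
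\[
b=r/\chi,\qquad\zeta_i=\sup_{k\ge1}\bigl(z_i(k)-b\sqrt k\bigr)_+ .
\]
A draw from $\nu_t$ can be written as $V(N_t)^{-1}\sum_iN_{t,i}\widetilde y_ia_i$ with independent $\widetilde y_i\sim N(\overline Y_{t,i},1/N_{t,i})$. It lies in $\mathbb B$ if $|\widetilde y_i-a_i^\top\theta|\le b$ for every $i$. With $k=N_{t,i}$, the probability of the $i$th event is the standard normal measure of $[z_i(k)-b\sqrt k,\,z_i(k)+b\sqrt k]$. This interval contains $[y,y+b/2]$ for some $y\in[0,\zeta_i]$. Its measure is thus at least $1/Q_i$, where
\[
Q_i=C\exp(\zeta_i^2/2+b\zeta_i/2).
\]
Take $Q=\prod_iQ_i$. For $y\ge0$,
\[
\Prob(\zeta_i>y)\le2\sum_{k\ge1}e^{-(y+b\sqrt k)^2/2}\le Ce^{-y^2/2-by},
\]
so $\E[Q_i(1+\zeta_i)^j]<\infty$ for all $j$. The $\zeta_i$ are independent, which gives the moment bound for $Q$.
\end{proof}

\begin{lemma}\label{lem:W}
There is a random variable $W\ge\max\{4K,\log Q\}$ with $\Prob(W>w)\le Ce^{-cw}$ and $\E[QW^j]<\infty$ for all $j$, such that the following holds with $\omega_t\triangleq W+4K\log t$. For all $K\le s\le t$ and $i\in[K]$,
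\begin{equation}\label{eq:budget}
\|\theta_t-\theta\|_t^2\le\omega_t
\qquad\text{and}\qquad
\sum_{u=s}^{t-1}\rho_{u,i}\le\log\frac{N_{t,i}}{N_{s,i}}+\frac{2\omega_s}{\sqrt{N_{s,i}}}.
\end{equation}
Consequently, if $q\in\mathcal S_K$ and $m>0$ satisfy $mq\le N_s$, then
\begin{equation}\label{eq:budgetq}
\sum_{u=s}^{t-1}\langle q,\rho_u\rangle\le\log\frac tm+2\omega_s\sqrt{K/m}.
\end{equation}
\end{lemma}

\begin{proof}
By a union bound, $W_1=\sup_{i,k}(z_i(k)^2-4\log k)$ has an exponential tail. Next fix $i$ and $s$, put $\lambda=\sqrt{N_{s,i}}/2$, and define
\[
M^{i,s}_t=\exp\Bigl(\lambda\sum_{u=s}^{t-1}\rho_{u,i}\Bigr)\prod_{k=N_{s,i}}^{N_{t,i}-1}\Bigl(1-\frac\lambda k\Bigr),\qquad t\ge s.
\]
Given $\mathcal H_t$, the ratio $M^{i,s}_{t+1}/M^{i,s}_t$ has mean $e^{\lambda\rho_{t,i}}(1-\lambda\rho_{t,i})\le1$. By Ville's inequality and a union bound over $i$ and $s$, the variable $W_2=\sup_{i,s,t}(\log M^{i,s}_t-2\log s)$ has an exponential tail. So does $\log Q$, by Markov's inequality. Set
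\[
W=\max\{4K,\ \log Q,\ KW_1,\ W_2+1\}.
\]
Splitting on whether $W\le C\log Q$ gives $QW^j\le Q(C\log Q)^j+e^{W/C}W^j$, which is integrable for large $C$.

The first inequality in~\eqref{eq:budget} follows from~\eqref{eq:ls}. For the second, note that $\lambda/k\le1/2$ in the product, so
\[
-\sum_{k=N_{s,i}}^{N_{t,i}-1}\log\Bigl(1-\frac\lambda k\Bigr)
\le\sum_{k=N_{s,i}}^{N_{t,i}-1}\Bigl(\frac\lambda k+\frac{\lambda^2}{k^2}\Bigr)
\le\lambda\log\frac{N_{t,i}}{N_{s,i}}+1 .
\]
Combine this with $\log M_t^{i,s}\le W_2+2\log s$ and divide by $\lambda$. To obtain~\eqref{eq:budgetq}, average over $i$ with weights $q_i$, use $N_{s,i}\ge mq_i$, and apply Jensen's inequality to each of the two terms.
\end{proof}

Since $W\ge4K$, we also have $\omega_t\le(1+\log(t/s))\,\omega_s$ for $t\ge s$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first bound the probability that arm~1 is abandoned. Fix a large $t$ and put $M=\sqrt{2\log\log t}$. Let $\mathcal E$ be the event that the first reward of arm~1 is at most $-M$ and that all running means of the reward sequence of arm~2 are at least $1/2$. A random walk with positive drift stays nonnegative with positive probability. Hence
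\[
\Prob(\mathcal E)\ge c\,\Prob\bigl(N(0,1)\ge M+3\bigr)\ge(\log t)^{-1}e^{-C\sqrt{\log\log t}}.
\]

Condition on reward sequences in $\mathcal E$, and consider a round $u\ge2$ with $N_u=(1,u-1)$. Here $\Pi_u=\nu_u$. Suppose that the leader has $\lead_2>0$, so that it lies outside $\mathcal K$, and let $v$ be its residual. The point $(\min\{\lead_1,0\},0)$ belongs to $\mathcal K$, so
\[
v_1^2+(u-1)v_2^2\le(\lead_1)_+^2+(u-1)\lead_2^{\,2}.
\]
Also $v_2\ge\lead_2$, because $\vartheta_2\le0$ on $\mathcal K$. Thus arm~1 is selected with probability at most $(\lead_1)_+^2/((u-1)\lead_2^{\,2})$. Under the posterior, the event $\{\lead_1<0<\lead_2\}$ has probability at least $1/4$, the event $\{\lead_2<1/4\}$ has probability at most $e^{-(u-1)/32}$, and $(\lead_1)_+^2$ has mean at most $e^{-M^2/2}=1/\log t$. Arm~1 is therefore sampled with probability at most
\[
\psi_u\triangleq\min\Bigl\{\frac34,\ e^{-(u-1)/32}+\frac{16}{(u-1)\log t}\Bigr\}.
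\]
Since $\sum_{u=2}^{t-1}\psi_u\le C$, we have $\prod_{u=2}^{t-1}(1-\psi_u)\ge c$. This proves
\begin{equation}\label{eq:trap}
\Prob(N_{t,1}=1)\ge(\log t)^{-1}e^{-C\sqrt{\log\log t}}.
\end{equation}

We now turn to the stopping time. By~\eqref{eq:budget}, the left side of~\eqref{eq:stop} is at most $\frac12(\sqrt{2G_t}+\sqrt{\omega_t})^2$ for every answer. For $t\le L$ this is at most $G_t+R$, where $R=CW\sqrt{L\log L}$. By~\eqref{eq:beta}, either $\tau_\delta>L$ or $G_{\tau_\delta}\ge L-R$. Since $G_t\le2t$, in both cases $\tau_\delta\ge(L-R)/2$.

When $N_{t,1}=1$, the point $(0,0)\in\mathcal K$ gives $G_t\le(t+8)/2$. Hence $\tau_\delta\ge L-2R-8$ on the event $\{N_{\lfloor L\rfloor,1}=1\}$. Taking expectations,
\[
\E[\tau_\delta]\ge\frac L2+\frac L2\,\Prob\bigl(N_{\lfloor L\rfloor,1}=1\bigr)-C\sqrt{L\log L}.
\]
The theorem follows from~\eqref{eq:trap}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

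\subsection{One Round of \name{TTTS-IDS}}

Given $\mathcal H_t$ and a leader with answer $\I^*$, the detected pitfall has a law $\mu_t$ that does not depend on the leader. Both detection rules satisfy $\mu_t(x)\le\nu_t(\Alt_x)/\nu_t(\cA)$. Define
\begin{align*}
\mathcal R_t&=\{\lead\in\Theta_{\I^*}:\|\lead-\theta\|_t^2\le C_0\omega_t\},\\
\mathcal X_t&=\{x\in\mathcal X:\dist_t(\theta_t,\Alt_x)^2\le\dist_t(\theta_t,\cA)^2+C_0\omega_t\}.
\end{align*}
Lemmas~\ref{lem:gauss}--\ref{lem:W} and the bound $e^{-\omega_t}\le1/(Qt)$ give
\begin{equation}\label{eq:mass}
\mu_t(\mathcal X_t)\ge1-\frac1{2t},\qquad
\Pi_t(\mathcal R_t\cap\mathbb B)\ge\frac1{2Q},\qquad
\Pi_t(\mathcal R_t)\ge1-\frac1{2t}\ \text{ if }G_t\ge C_0\omega_t .
\end{equation}
For the last bound, note that every point of $\Theta$ at distance less than $\sqrt{2G_t}$ from $\theta$ has answer $\I^*$.

Let $v_t^x(\lead)$ be the residual of $\lead$ for pitfall $x$ and weights $N_t$. If $\lead\in\mathcal R_t$ and $x\in\mathcal X_t$, the triangle inequality gives
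\[
\|v_t^x(\lead)\|_t=\dist_t(\lead,\Alt_x)\le H_t\triangleq\sqrt{2G_t}+2(1+\sqrt{C_0})\sqrt{\omega_t}.
\]
Discarding all other leaders and pitfalls in~\eqref{eq:ids}, we obtain
\begin{equation}\label{eq:star}
\rho_{t,i}\ge\frac1{H_t^2}\sum_{x\in\mathcal X_t}\mu_t(x)\int_{\mathcal R_t}\bigl(a_i^\top v_t^x(\lead)\bigr)^2\,\Pi_t(\mathrm d\lead).
\end{equation}
This is an inequality between numbers on each sample path, so it does not matter that $W$ is not $\mathcal H_t$-measurable. The rest of this appendix is also pathwise.

\begin{lemma}\label{lem:round}
The following hold for all $t\ge K$.
\begin{enumerate}
\item[(a)] We have $\sum_i\rho_{t,i}\ge c/\bigl(Q(G_t+\omega_t)\bigr)$.
\item[(b)] If $q\in\mathcal S_K$ and $m>0$ satisfy $mq\le N_t$ and $\Gamma(q)>0$, then
\[
\langle q,\rho_t\rangle\ge\Bigl(1-C\sqrt{\frac{\omega_t}{m\Gamma(q)}}\Bigr)\frac{\Gamma(q)}{G_t}.
\]
\item[(c)] Let $p^*$ be optimal. There is a constant $C_1$ such that, whenever $G_t\ge C_1\omega_t$,
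\[
\langle p^*,\rho_t\rangle+2Q\sum_{i\in U_t}\rho_{t,i}\ge\frac{(1-\alpha)\Gamma^*}{G_t},
\qquad\text{where }U_t\triangleq\{i:N_{t,i}\le C_1\omega_t\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:r}, a leader in $\mathbb B$ has a residual with $\sum_i(a_i^\top v)^2=|v|^2\ge r^2$. Apply~\eqref{eq:star} and~\eqref{eq:mass}.

(b) Put $\epsilon=\sqrt{\omega_t/(m\Gamma(q))}$. We may assume that $\epsilon$ is below a small constant, since otherwise the right side is negative for large $C$. As $G_t\ge m\Gamma(q)$, we have $G_t\ge C_0\omega_t$ and $H_t\le(1+C\epsilon)\sqrt{2G_t}$. The projection of a leader $\lead\in\mathcal R_t$ lies in $\cA$, so its residual satisfies
\[
\|v\|_q\ge\sqrt{2\Gamma(q)}-\|\lead-\theta\|_t/\sqrt m\ge(1-C\epsilon)\sqrt{2\Gamma(q)}.
\]
Finally, $\mu_t(\mathcal X_t)\Pi_t(\mathcal R_t)\ge1-1/t\ge1-C\epsilon$, because $m\Gamma(q)\le\Gamma^*t$. Now apply~\eqref{eq:star}.

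(c) We compare a typical leader with one that is close to $\theta$. Draw independently
\[
x\sim\mu_t(\cdot\mid\mathcal X_t),\qquad
\lead\sim\Pi_t(\cdot\mid\mathcal R_t),\qquad
\lead'\sim\Pi_t(\cdot\mid\mathcal R_t\cap\mathbb B).
\]
Let $v$ and $v'$ be the two residuals for pitfall $x$, and let $\vartheta'=\lead'-v'\in\cA$. The residual of a projection onto a closed convex set is a nonexpansive map. Hence
\[
\|v-v'\|_t\le\|\lead-\lead'\|_t\le2\sqrt{C_0\omega_t}.
\]
If $C_1\ge4C_0/r^2$, it follows that $|a_i^\top(v-v')|\le r$ for every $i\notin U_t$.

Define $y_i=a_i^\top v'$ for $i\in U_t$, and $y_i=a_i^\top v$ otherwise. Since $|\lead'-\theta|\le r$, we have $|a_i^\top(\theta-\vartheta')-y_i|\le2r$ for all $i$. Since $\|\theta-\vartheta'\|_{p^*}\ge\sqrt{2\Gamma^*}$, Minkowski's inequality and~\eqref{eq:r} give
\[
\sum_ip_i^*y_i^2\ge(1-\alpha/2)\,2\Gamma^* .
\]
By~\eqref{eq:star} and~\eqref{eq:mass}, the mean of $y_i^2$ over the three draws is at most $H_t^2\rho_{t,i}/(1-1/t)$ for $i\notin U_t$. For $i\in U_t$ it is at most $2Q$ times that quantity. Therefore
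\[
\langle p^*,\rho_t\rangle+2Q\sum_{i\in U_t}\rho_{t,i}\ge\Bigl(1-\frac1t\Bigr)\Bigl(1-\frac\alpha2\Bigr)\frac{2\Gamma^*}{H_t^2}.
\]
When $G_t\ge C_1\omega_t$, we have $t\ge C_1/\Gamma^*$ and $H_t\le(1+C/\sqrt{C_1})\sqrt{2G_t}$. The claim follows for large $C_1$.
\end{proof}

\subsection{Almost Monotonicity under \name{TTTS-IDS}}

\begin{proposition}\label{prop:mono}
For all $K\le s\le t$, we have $\gamma_t^{1/4}\ge\gamma_s^{1/4}-C(\omega_s^2/s)^{1/4}$.
\end{proposition}

\begin{proof}
Suppose first that $t\le2s$. Let $s'$ maximize $\gamma_u$ over $s\le u\le t$, and put $\epsilon=\omega_t/\sqrt{G_{s'}}$. For $s'\le u<t$, Lemma~\ref{lem:round}(b) with $q=p_{s'}$ and $m=s'$ gives
\[
\langle p_{s'},\rho_u\rangle\ge(1-C\epsilon)\frac{\gamma_{s'}}{G_u}\ge\frac{\gamma_{s'}}{G_u}-\frac{C\epsilon}{s'}.
\]
There are at most $s'$ such rounds. Also $\omega_{s'}/\sqrt{s'}\le C\epsilon$, because $G_{s'}\le\Gamma^*s'$. Thus~\eqref{eq:budgetq} yields
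\[
\sum_{u=s'}^{t-1}\frac{\gamma_{s'}}{G_u}\le\log\frac t{s'}+C\epsilon .
\]
Let $t_0=G_t/\gamma_{s'}$, which lies in $[s',t]$. The choice of $s'$ and the monotonicity of $G$ give $G_u/\gamma_{s'}\le\min\{u,t_0\}$. The last sum is therefore at least
\[
\int_{s'}^t\frac{\mathrm dy}{\min\{y,t_0\}}=\log\frac{t_0}{s'}+\frac t{t_0}-1 .
\]
With $\kappa=t/t_0=\gamma_{s'}/\gamma_t\ge1$, we conclude that
\[
\tfrac12(1-1/\kappa)^2\le\kappa-1-\log\kappa\le C\epsilon .
\]
Hence $(\gamma_t/\gamma_{s'})^{1/4}\ge1/\kappa\ge1-C\sqrt\epsilon$. Since $\gamma_{s'}\ge\gamma_s$ and $\gamma_{s'}^{1/4}\sqrt\epsilon=(\omega_t^2/s')^{1/4}\le C(\omega_s^2/s)^{1/4}$, the claim holds for $t\le2s$.

For general $t$, apply this case along $s,2s,4s,\dots,t$. Because $\omega_{2^ks}\le(1+k)\omega_s$, the errors add up to at most $C(\omega_s^2/s)^{1/4}\sum_{k\ge0}(1+k)^{1/2}2^{-k/4}$.
\end{proof}

\subsection{Linear Growth of the Evidence}

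\begin{proposition}\label{prop:start}
There is a random time $T\ge\max\{K,2\}$ with $T\le CQW^3$ and $\log T\le CW$ such that, for all $T\le u\le t$,
\[
G_u\ge C_1\omega_u,\qquad\gamma_u\ge1/T,\qquad\gamma_t\ge(1-\alpha)\gamma_u .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:mono}, there is $C_2\ge\max\{1,C_1,\Gamma^*\}$ such that
\begin{equation}\label{eq:persist}
G_u\ge C_2\omega_u^2\quad\Longrightarrow\quad\gamma_t\ge(1-\alpha)\gamma_u\ \text{ for all }t\ge u .
\end{equation}
Let $T$ be the first $u\ge K$ with $G_u\ge2C_2\omega_u^2$. Since $G_T\le\Gamma^*T$, we have $T\ge2$. For any finite $t\le T$, sum Lemma~\ref{lem:round}(a) over $K\le u<t$ and use~\eqref{eq:budget} with $s=K$. This gives
\[
\frac{c\,(t-K)}{Q\omega_t^2}\le C\omega_t,\qquad\text{so}\qquad t\le CQ\omega_t^3 .
\]
Taking logarithms and using $\log Q\le W$ gives $\log t\le CW$, and then $t\le CQW^3$. Thus $T$ is finite and obeys both bounds.

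For $u\ge T$, put $y=u/T$. By~\eqref{eq:persist}, $\alpha\le1/4$ and $(1+\log y)^2\le3y/2$,
\[
G_u\ge(1-\alpha)\,y\,G_T\ge\tfrac32C_2\,y\,\omega_T^2\ge C_2\omega_u^2 .
\]
This chain gives $G_u\ge C_1\omega_u$ and $G_u\ge u/T$. The last claim follows from~\eqref{eq:persist}.
\end{proof}

\subsection{Approaching the Optimal Value}

\begin{proposition}\label{prop:coarse}
There is a constant $C_3\ge1$ such that, with $B=C_3QW^4$,
\[
(1-\alpha)^2\,\frac{\Gamma^*}{\gamma_t}\le1+\frac\alpha2+\frac B{\log t}\qquad\text{for all }t\ge T.
\]
\end{proposition}

\begin{proof}
If $T\le t\le T^2$, then $1/\gamma_t\le T\le2T\log T/\log t\le CQW^4/\log t$, which suffices.

Let $t>T^2$. For $T\le u<t$, Lemma~\ref{lem:round}(c) and Proposition~\ref{prop:start} give
\[
\frac{(1-\alpha)^2\Gamma^*}{u\,\gamma_t}\le\langle p^*,\rho_u\rangle+2Q\sum_{i\in U_u}\rho_{u,i}.
\]
We sum over $u$. By~\eqref{eq:budgetq} with $s=K$ and $m=1$, the first term contributes at most $\log t+CW$. For the second, fix an arm $i$ and let $u'<t$ be the last round with $i\in U_{u'}$, if there is one. Then $N_{u'+1,i}\le C_1\omega_t+1$, and~\eqref{eq:budget} gives
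\[
\sum_{u=K}^{u'}\rho_{u,i}\le\log(C_1\omega_t+1)+CW .
\]
Consequently, for some constant $C'\ge1$,
\[
(1-\alpha)^2\,\frac{\Gamma^*}{\gamma_t}\log\frac tT\le\log t+C'Q(W+\log\omega_t).
\]
Apply $\log\omega_t\le\omega_t/y+\log y$ with $y=8KC'Q/\alpha$, and recall that $\log T\le CW$. The right side is then at most $(1+\alpha/2)\log(t/T)+CQW$. Dividing by $\log(t/T)\ge\frac12\log t$ proves the claim.
\end{proof}

\subsection{The Logarithmic Rate: Completing the Proof of Theorem~\ref{thm:main}}

\paragraph{The allocation.}
We show that
\begin{equation}\label{eq:rate}
\frac1{\gamma_t}\le\frac1{\Gamma^*}+\frac{CB}{\log t}\qquad\text{for all }t\ge T.
\end{equation}
Let $C_4$ be a large constant. If $\log t\le C_4B$, then~\eqref{eq:rate} follows directly from Proposition~\ref{prop:coarse}.

Suppose that $\log t>C_4B$, and put $s=\lceil\sqrt t\,\rceil$. For large $C_4$ we have
\[
s\ge T,\qquad B/\log s\le\alpha/2,\qquad\omega_t\le C\log t,\qquad\log(t/s)\ge\tfrac13\log t .
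\]
Proposition~\ref{prop:coarse} then shows that $\gamma_s$ and $\gamma_t$ are at least $(1-3\alpha)\Gamma^*$. By Lemma~\ref{lem:face}, some optimal $q$ satisfies $\alpha sq\le N_s$.

For $s\le u<t$, apply Lemma~\ref{lem:round}(b) with this $q$ and $m=\alpha s$, and apply Proposition~\ref{prop:mono} between times $u$ and $t$. Both error terms are at most $C(\omega_t^2/s)^{1/4}\le C/\log t$. Hence
\[
\langle q,\rho_u\rangle\ge\Bigl(1-\frac C{\log t}\Bigr)\frac{\Gamma^*}{u\,\gamma_t}.
\]
Summing over $u$ and using~\eqref{eq:budgetq} with $m=\alpha s$ gives
\[
\Bigl(1-\frac C{\log t}\Bigr)\frac{\Gamma^*}{\gamma_t}\log\frac ts\le\log\frac ts+C .
\]
Since $\Gamma^*/\gamma_t\le4$, this yields $\Gamma^*/\gamma_t\le1+C/\log t$ and proves~\eqref{eq:rate}.

\paragraph{The posterior.}
We have $\nu_t(\Theta)\ge1/Q$ and $\dist_t(\theta_t,\cA)\ge\sqrt{2G_t}-\sqrt{\omega_t}$. By~\eqref{eq:half},
\[
\Pi_t(\Alt(\I^*))\le CQ\exp\bigl(-G_t+\sqrt{2G_t\omega_t}\bigr).
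\]
Inequality~\eqref{eq:rate} gives $\gamma_t\ge\Gamma^*-CB/\log t$. Also $(\log(CQ)+\sqrt{2G_t\omega_t})/t\le CW/\log t$. The posterior exponent is therefore at least $\Gamma^*-CB/\log t$ for $t\ge T$.

\paragraph{The stopping time.}
Let $L\ge2$, and consider any $t$ with $\max\{T,\sqrt L\}\le t<\tau_\delta$. The answer $\I^*$ fails~\eqref{eq:stop} at time $t$, so
\[
\sqrt{2G_t}\le\sqrt{2\beta(t,\delta)}+\sqrt{\omega_t}.
\]
With~\eqref{eq:beta}, this gives $t/T\le G_t\le C(L+W+\log t)$, and hence $\log t\le C(W+\log L)$. Substituting back, we find that $G_t\le L+CW\sqrt{L\log L}$. By~\eqref{eq:rate},
\[
t=\frac{G_t}{\gamma_t}\le\bigl(L+CW\sqrt{L\log L}\bigr)\Bigl(\frac1{\Gamma^*}+\frac{CB}{\log L}\Bigr)\le\frac L{\Gamma^*}+CBW\frac L{\log L}.
\]
Since also $\max\{T,\sqrt L\}+1\le CBW\,L/\log L$, the same bound holds for $\tau_\delta$ with a larger constant.

All three claims now hold with $A=CQW^5$ for large $C$. This variable is integrable by Lemma~\ref{lem:W}. \qed

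\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\subsection{Deterministic Properties}

Put $w_t=\eta_tn_t$. Induction on the update gives $n_{t,i}\ge1/K$ and $\sum_in_{t,i}\le K+\sqrt t$, so $\sum_iw_{t,i}\le K+1$. Summing the identity $g_u=n_{u+1}-n_u+\eta_un_{u+1}$ gives
\begin{equation}\label{eq:Sigma}
\Sigma_t\ge n_t+\sum_{u=K+1}^tw_u .
\end{equation}
In particular, $n_t\le t\one$ and $\Sigma_{t,i}\ge c\sqrt t$.

The sampled arm always has $\Sigma_{t+1,i}>N_{t,i}$, so $N_{t,i}\le\Sigma_{t,i}+1$ for all $i$ and $t$. Both vectors sum to $t$, which gives $N_{t,i}\ge\max\{1,\Sigma_{t,i}-K\}$. Hence
\[
N_t\ge\Sigma_t/(K+1)\qquad\text{and}\qquad N_t\ge(1-C/\sqrt t)\,\Sigma_t .
\]
Combining these bounds with~\eqref{eq:Sigma}, we obtain for $t>K$
\begin{equation}\label{eq:det}
G_t\ge\sum_{u=K+1}^t\Gamma(w_u)-C\sqrt t
\qquad\text{and}\qquad
\sum_{u=K+1}^t\frac{w_{u,i}}{N_{u,i}}\le C\log t .
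\end{equation}
The first inequality uses the superadditivity of $\Gamma$. The second uses $w/(S+w)\le\log(1+w/S)$ with $S=1/K+\sum_{K<j<u}w_{j,i}$.

\begin{lemma}\label{lem:soft}
For $q\in\mathcal S_K$, let $m_u=\sum_iq_ig_{u,i}/w_{u,i}$. For all $K\le s<s'\le t$,
\[
\sum_{u=s}^{s'-1}\frac1{m_u}\ge s'-s-C\sqrt{s'}\log t .
\]
\end{lemma}

\begin{proof}
We follow \citet{OLL17}. Let $y_{u,i}=g_{u,i}/n_{u,i}$, $\bar y_u=\max_iy_{u,i}$ and $F_u=\sum_iq_i\log n_{u,i}$. The inequalities $\log(1+y)\ge y/(1+y)$ and $\log(1+\eta_u)\le\eta_u$ give
\[
\frac{F_{u+1}-F_u}{\eta_u}=\frac1{\eta_u}\sum_iq_i\log\frac{1+y_{u,i}}{1+\eta_u}\ge\frac{m_u}{1+\bar y_u}-1\ge\log m_u-\log(1+\bar y_u).
\]
Since $|F_u|\le\log t$, summation by parts bounds the sum of the left side by $2\sqrt{s'}\log t$. Moreover,
\[
\sum_{u=s}^{s'-1}\log(1+\bar y_u)\le\sum_i\sum_{u=s}^{s'-1}\log(1+y_{u,i})\le\sum_i\log\frac{n_{s',i}}{n_{s,i}}+K\sum_{u=s}^{s'-1}\eta_u\le C(\log t+\sqrt{s'}).
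\]
Thus $\sum_u\log m_u\le C\sqrt{s'}\log t$. The claim follows from $1/m\ge1-\log m$.
\end{proof}

\subsection{A Good Event}

Fix a sufficiently large $t$. Let $\Delta_u=\lead_u-\theta$, and let $v_u$ be the residual used in round $u$. Let $\mathcal G_t$ be the event that, for all $t^{1/4}\le u\le t$, the leader has answer $\I^*$ and
\begin{equation}\label{eq:good}
\|\theta_u-\theta\|_u^2\le C_5\log t,\qquad
\|\Delta_u\|_u^2\le C_6\log t,\qquad
\|v_u\|_{n_u}^2\le\dist_{n_u}(\lead_u,\cA)^2+C_7\log t .
\end{equation}
We choose the three constants in order, so that $\Prob(\mathcal G_t^c)\le3t^{-3}$.

By Lemma~\ref{lem:W}, the first inequality holds for all $u\le t$ with probability at least $1-t^{-3}$. Given a history satisfying it in round $u$, Lemma~\ref{lem:gauss}(a) shows that the second fails with probability at most $t^{-4}$. Since $N_{u,i}\ge c\sqrt u$, the second inequality implies
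\begin{equation}\label{eq:crude}
|\Delta_u|\le Ct^{-1/16}\sqrt{\log t}\le r,
\end{equation}
so the leader has answer $\I^*$. It also implies $\|\Delta_u\|_{n_u}^2\le(K+1)C_6\log t$. Given such a leader, Lemma~\ref{lem:gauss}(b) with $z=\lead_u$ and $n=n_u$ shows that the third inequality fails with probability at most $t^{-4}$.

\subsection{Completing the Proof of Theorem~\ref{thm:fast}}

We work on $\mathcal G_t$. Let $t^{1/4}\le s<s'\le t$, let $q$ be optimal, and put $\epsilon=\max_{s\le u<s'}\|\Delta_u\|_q$. By~\eqref{eq:ids}, $m_u\ge(1-\eta_u)\|v_u\|_q^2/\|v_u\|_{w_u}^2$. Also $\|v_u\|_q\ge\sqrt{2\Gamma^*}-\epsilon$. Hence, for $s\le u<s'$,
\[
\|v_u\|_{w_u}^2\ge\frac{2\Gamma^*\,(1-C\epsilon-s^{-1/2})_+}{m_u}.
\]
In the other direction, $\Gamma(w_u)$ and $\|\Delta_u\|_{w_u}$ are bounded, so~\eqref{eq:good} and the triangle inequality give
\[
\|v_u\|_{w_u}^2\le2\Gamma(w_u)+C\|\Delta_u\|_{w_u}+C\eta_u\log t .
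\]
Since $(a_i^\top\Delta_u)^2\le C_6\log t/N_{u,i}$, the Cauchy--Schwarz inequality and~\eqref{eq:det} give $\sum_{u=s}^{s'-1}\|\Delta_u\|_{w_u}\le C\sqrt{s'}\log t$. Summing over $u$ and applying Lemma~\ref{lem:soft}, we obtain
\begin{equation}\label{eq:block}
\sum_{u=s}^{s'-1}\Gamma(w_u)\ge\Gamma^*(s'-s)-Cs'(\epsilon+s^{-1/2})-C\sqrt{s'}\log t .
\end{equation}

We use~\eqref{eq:block} twice. First take $s=\lceil t^{1/4}\rceil$ and bound $\epsilon$ by~\eqref{eq:crude}. Together with~\eqref{eq:det}, this shows that $\gamma_{s'}\ge(1-3\alpha)\Gamma^*$ for all $\sqrt t\le s'\le t$, provided $t$ exceeds a deterministic constant.

Next divide the rounds from $\lceil\sqrt t\,\rceil$ to $t$ into consecutive blocks $[s,s')$ with $s'=\min\{2s,t\}$. For each block, Lemma~\ref{lem:face} provides an optimal $q$ with $\alpha sq\le N_s$. For this $q$, the second inequality in~\eqref{eq:good} gives $\epsilon\le C\sqrt{\log t/s}$. The loss in~\eqref{eq:block} is then at most $C\sqrt s\log t$. Adding the blocks and using~\eqref{eq:det},
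\[
G_t\ge\Gamma^*t-C\sqrt t\log t\qquad\text{on }\mathcal G_t .
\]
This proves the first claim for large $t$. Smaller $t$ are covered by increasing the constant.

On $\mathcal G_t$, the left side of~\eqref{eq:stop} for the answer $\I^*$ is at least
\[
\tfrac12\bigl(\sqrt{2G_t}-\sqrt{C_5\log t}\,\bigr)_+^2\ge\Gamma^*t-C\sqrt t\log t .
\]
By~\eqref{eq:beta}, this exceeds $\beta(t,\delta)$ for every $t\ge t_\delta\triangleq L/\Gamma^*+C_8\sqrt L\log L$, if $C_8$ is large enough. Thus $\Prob(\tau_\delta>t)\le3t^{-3}$ for $t\ge t_\delta$, and $\E[\tau_\delta]\le t_\delta+C$. \qed

\end{document}
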